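# Weighted averages with missing observations: Optimal polynomial approximation and a variance expansion that converges uniformly over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted average over the sites that happen to report is a ratio, and the delta method replaces it by a polynomial in the reporting indicators. Seshadri and Pal Majumder showed that the resulting series fails to converge when the availability $\alpha$ is at most one half, and that concentrated weights spoil its low orders. We ask how well any polynomial of degree $k$ can do. First, the least mean-square error, in the worst case over all networks and all fields with unit second moments, decays exactly as $\{(1-\alpha)/(2-\alpha)\}^k$. We find its constant asymptotically, and within a factor $32/27$ at every $k$. The corresponding variance approximations increase to the exact variance at this rate, whatever the weights and the spatial dependence. Second, when the effective number of sites is prescribed, we determine the largest possible term of each order $k$ within a factor $8k$. This gives the sharp error at fixed order and the exact exponential rate, which has three regimes. Third, every self-normalized average of independent observations with values in $[-1,1]$ is within mean-square error $2^{-k}$ of a sum of functions of $k$ observations. No moment condition on the weights is needed, and the bound is best possible for every $k$.

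## Keywords

Ratio estimator; Hoeffding decomposition; Missing completely at random; Self-normalized estimator; Effective sample size; Polynomial approximation

## 1. Introduction

When some stations of an observing network fail to report, a spatial average is usually formed by rescaling the weights of the others. Rescaling makes the influence of each station depend on the status of all the rest, so that outages interact at every order. Analytical variance formulas keep only a few of these interactions, usually by truncating a Taylor series [7, 16].

Seshadri and Pal Majumder [17] recently analysed these truncations. Their series converges only if the availability exceeds one half. They prove that the first-order variance has an error of order $\rho^4$, where $\rho$ is the coefficient of variation of the reported weight, for uniform weights, bounded fields and local dependence. With concentrated weights they observe relative errors above 100%. These findings leave open whether the difficulty lies in the ratio itself or in the choice of expansion.

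We use their setting. Site $i=1,\dots,N$ has a weight $\beta_i>0$, with $\sum_i\beta_i=1$, and a field value $r_i$. The reporting indicators $s_i$ are i.i.d. Bernoulli$(\alpha)$, with $0<\alpha<1$, and are independent of the field. The estimator is

$$
f=\widehat r=\frac{\sum_i\beta_is_ir_i}{S},\qquad S=\sum_i\beta_is_i, \tag{1.1}
$$

with a conventional value $r_*$ when $S=0$. We write

$$
q=1-\alpha,\qquad W_2=\sum_i\beta_i^2,\qquad \rho^2=\frac q\alpha W_2,\qquad \theta=\frac{q}{1+q}=\frac{1-\alpha}{2-\alpha}<\frac12 ,
$$

and call $1/W_2$ the effective number of sites [10]. Our only assumption on the field is that, for some constant $c$,

$$
\mathbf E(r_i-c)^2\le\Lambda^2,\qquad i\in\{1,\dots,N,*\}. \tag{1.2}
$$

The means and the spatial covariance are otherwise arbitrary.

Every delta-method truncation is a polynomial in the $s_i$, and none is accurate on all networks, even when $\alpha>\frac12$. For example, take two sites with weights $1-\varepsilon,\varepsilon$ and values $0,1$. Each fixed truncation tends to zero with $\varepsilon$, although $\widehat r=1$ whenever only the second site reports. We therefore ask: *is there a degree, independent of the network, at which some polynomial approximates the average to a given accuracy, and how small can that degree be?*

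The main contributions are as follows.

1. The worst-case error of the best polynomial of degree $k$ is of exact order $\theta^k$. The associated variance approximations converge at this rate for every $\alpha$, uniformly over networks (Theorem 2.1).
2. For networks with at least $n$ effective sites, an explicit binomial expression determines the largest term of order $k$ within a factor $8k$, for all $k$, $n$ and $\alpha$ (Theorem 2.2).
3. The error at order $k$ is $\mathcal O(\rho^{2k+2})$ for arbitrary weights and dependence, with sharp leading constant $4(k+1)!\,\Lambda^2$. When $k$ grows in proportion to $n$, its exponential rate changes form at $k=\alpha n$ and at $k=\alpha(2-\alpha)n$ (Corollaries 2.3 and 2.4).
4. For general self-normalized averages the worst-case error is exactly $2^{-k}\Lambda^2$. This covers importance sampling and outages that occur in independent clusters (Theorem 3.1).

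Several ingredients are classical. The best polynomial is a partial sum of the Hoeffding decomposition [8, 9, 14]. Rescaled weights are the choice probabilities of Luce [13], which can be represented by random rankings or by competing exponential clocks [5, 13]. A single ranking gives a decision list [15]. The Fourier spectra of such lists were studied in [2], and the alternating list in our lower bounds is the ODD-MAX-BIT function of [3].

Together these facts give an easy bound $\Lambda^2q^k$, by cutting each list after $k$ entries. That bound has the wrong rate, becomes trivial as $\alpha\to0$, and does not improve with the effective number of sites. For importance sampling, a mean-square bound in terms of the effective sample size is given in [1]; it corresponds to degree zero here. Remainder bounds for orthogonal expansions of symmetric finite-population statistics appear in [4]. To our knowledge, the optimal rates below have not been obtained before.

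Section 2 states the results for the spatial average, and Section 3 extends them to self-normalized averages. Section 4 gives explicit formulas and a numerical comparison, and Section 5 discusses limitations. The proofs are in Appendices A–E.

## 2. Uniform convergence, truncation error, and fixed-order accuracy

### 2.1 Orthogonal expansion of the ratio

For a set $A$ of sites let $\chi_A=\prod_{i\in A}(s_i-\alpha)/\sqrt{\alpha q}$. These functions form an orthonormal basis for functions of the reporting pattern. Hence

$$
f=\sum_Af_A\chi_A,\qquad f_A=\mathbf E[f\chi_A\mid r],
$$

where each coefficient is linear in the field $r=(r_1,\dots,r_N,r_*)$. Define

$$
v_0=\mathrm{Var}(f_\emptyset),\qquad v_j=\sum_{|A|=j}\mathbf Ef_A^2\quad(j\ge1),\qquad \nu_k=v_0+\dots+v_k .
$$

Thus $v_j$ is the variance due to interactions among $j$ outages, and $\nu_k$ is the variance of the partial sum over $|A|\le k$. By orthogonality, the truncation error is

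$$
e_k:=\mathrm{Var}(\widehat r)-\nu_k=\sum_{j>k}v_j=\min_{\deg P\le k}\mathbf E(\widehat r-P)^2. \tag{2.1}
$$

The minimum is over polynomials in the $s_i$ whose coefficients may depend on the weights, the availability and the field. These include the $(n_1,n_2)$ truncation of [17] whenever $\max(n_1+1,n_2)\le k$.

The approximations $\nu_k$ are nondecreasing in $k$. They involve only the first two moments of the field, and are invariant under a common shift of all its values. On a given network the expansion ends at $k=N$, so the issue is whether far fewer terms suffice.

Let $\mathcal E_k(n)$ be the supremum of $e_k$ over all finite networks with $1/W_2\ge n$ and all fields satisfying (1.2) with $\Lambda=1$. Every network has $1/W_2\ge1$, so $\mathcal E_k:=\mathcal E_k(1)$ is the unrestricted worst case.

### 2.2 Convergence at a rate independent of the network

**Theorem 2.1 (Optimal uniform rate).** *Let $c_\alpha=1$ for $\alpha\le\frac12$ and $c_\alpha=4\alpha q$ for $\alpha\ge\frac12$.*

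*(i) For every network and every field satisfying (1.2),*

$$
0\le\mathrm{Var}(\widehat r)-\nu_k\le c_\alpha\Lambda^2\Big(\frac{1-\alpha}{2-\alpha}\Big)^k\qquad(k\ge0), \tag{2.2}
$$

*and $v_k\le4\Lambda^2\theta^k$ for $k\ge1$.*

*(ii) For every $k\ge0$,*

$$
\mathcal E_k\ge\frac{4q}{(1+q)^2}\,\theta^k, \tag{2.3}
$$

*and the ratio of the two sides tends to one as $k\to\infty$ at fixed $\alpha$.*

The proof is in Appendix B. The constants in (2.2) and (2.3) differ by a factor of at most $32/27$, attained at $\alpha=\frac23$.

Since $\theta<\frac12$, degree seven gives an error below $0.01\Lambda^2$ on every network, however low the availability. The rate has no threshold at $\alpha=\frac12$. By (2.1) and (2.3), no other sequence of polynomials, including any polynomial resummation of the Taylor series, has a better uniform rate.

The worst networks have weights on widely separated scales. In the limit they act as *priority lists*, which return the value of the first reporting site in a fixed order.

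### 2.3 Truncation error controlled by the effective number of sites

Spreading the weight should reduce the error further. Let $K_n\sim\mathrm{Binomial}(n,\alpha)$ and $K_n'\sim\mathrm{Binomial}(n,1-q^2)$. For integers $k,n\ge0$, define $X_{k,n},Y_{k,n}\ge0$ by

$$
X_{k,n}^2=\Big(\frac q\alpha\Big)^k\binom nk^{-1}\mathbf P(K_n\ge k)^2,\qquad
Y_{k,n}^2=\theta^k\,\mathbf P(K_n'<k), \tag{2.4}
$$

with $X_{k,n}=0$ for $k>n$. Put $B_{k,n}=X_{k,n}^2+Y_{k,n}^2$.

**Theorem 2.2 (Terms of every order).** *Let $n\ge1$ be an integer. If $1/W_2\ge n$ and (1.2) holds, then*

$$
v_k\le4\Lambda^2(X_{k,n}+Y_{k,n})^2\qquad(k\ge1). \tag{2.5}
$$

*Conversely, there is a sequence of such networks and fields, with $\Lambda=1$, along which $\liminf v_k\ge X_{k,n}^2/k+Y_{k,n}^2$ for all $k\ge1$. Consequently,*

$$
\sum_{j>k}\frac{B_{j,n}}{j}\;\le\;\mathcal E_k(n)\;\le\;8\sum_{j>k}B_{j,n}\qquad(k\ge0). \tag{2.6}
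$$

The proof is in Appendix C. The nearly extremal network consists of $n$ equally weighted sites, which account for $X$, together with a priority list used only when all of them are missing, which accounts for $Y$. Thus $W_2$ alone controls every order, and no higher moments of the weights are needed.

**Corollary 2.3 (Fixed order).** *Let $k\ge0$.*

*(i) There is a constant $C_k$, depending only on $k$, such that $e_k\le C_k\Lambda^2\rho^{2k+2}$ for every availability, network and field satisfying (1.2).*

*(ii) At fixed $\alpha$, as $n\to\infty$,*

$$
\mathcal E_k(n)\sim4\,(k+1)!\,\Big(\frac{1-\alpha}{\alpha n}\Big)^{k+1}.
$$

In particular, $\nu_1$ has error $\mathcal O(\rho^4)$ without uniform weights, boundedness or local dependence. The first-order delta method has an error of order $\rho^2$ under persistent dependence, even with uniform weights [17].

For growing orders, write $D(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$.

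**Corollary 2.4 (Three regimes).** *Fix $\alpha$. If $n\to\infty$ and $k/n\to x\in(0,\infty)$, then $-n^{-1}\log\mathcal E_k(n)\to I(x)$, where*

$$
I(x)=\begin{cases}
\log(1/q)-D(x\|\alpha), & x\le\alpha,\\
\log(1/q)+D(x\|\alpha), & \alpha\le x\le\alpha(2-\alpha),\\
x\log(1/\theta), & x\ge\alpha(2-\alpha).
\end{cases}
$$

Both corollaries are proved in Appendix D. At $k=\alpha n$ the error reaches, on the exponential scale, the probability $q^n$ that $n$ sites are all missing. Beyond $k=\alpha(2-\alpha)n$, knowing the effective number of sites no longer improves the exponent of Theorem 2.1.

**Remark 2.5 (Persistent outages).** Suppose that the field is frozen, and that the sites report according to independent stationary Markov chains with availability $\alpha$ and lag-one autocorrelation $\varphi\in[0,1)$. Since $\mathbf E[\chi_A(t)\chi_B(t+h)]=\varphi^{h|A|}\mathbf 1_{A=B}$ for $h\ge0$,

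$$
\mathrm{Cov}\big(\widehat r(t),\widehat r(t+h)\big)=\sum_{j\ge1}v_j\varphi^{jh}.
$$

On any network, the first $k$ of these exponentials reproduce the autocovariance to within $\Lambda^2\theta^k\varphi^{(k+1)h}$ at every lag.

## 3. General self-normalized averages

Let $Z_i=(w_i,y_i)$, $i=1,\dots,N$, be independent pairs with $w_i\ge0$. They need not have the same law, and $y_i$ may depend on $w_i$. Let

$$
f=\frac{\sum_iw_iy_i}{\sum_iw_i},
$$

with a constant value $y_*$ when the denominator vanishes.

Let $\mathcal P_k(Z)$ consist of sums of square-integrable functions, each depending on at most $k$ of the $Z_i$. It is the closed subspace formed by the Hoeffding components of order at most $k$ [8]. Denote the squared $L^2$ distance from $f$ to this subspace by $e_k(f;Z)$. As in (2.1), this is also the variance omitted by truncating at order $k$.

**Theorem 3.1 (Exact worst case).** *Suppose that $\mathbf E[y_i^2\mid w_i]\le\Lambda^2$ almost surely for every $i$, and that $|y_*|\le\Lambda$. Then*

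$$
e_k(f;Z)\le2^{-k}\Lambda^2\qquad(k\ge0).
$$

*For every $k$ the constant $2^{-k}$ is best possible, even among identically distributed pairs with $|y_i|\le\Lambda$.*

The proof is in Appendix E. The theorem applies to self-normalized importance sampling with a bounded integrand, at every sample size and even when the weights have infinite variance.

**Remark 3.2 (Clustered and field-dependent reporting).** Suppose that $|r_i|,|r_*|\le\Lambda$ and that, given the field, the sites fall into groups that report independently of each other. Within a group the reporting law is arbitrary and may depend on the field. Take $w$ to be the reported weight of a group and $y$ its reported average, set to zero if the group is silent. Conditionally on the field, Theorem 3.1 shows that interactions among more than $k$ groups contribute at most $2^{-k}\Lambda^2$ to the variance.

## 4. Explicit formulas and a numerical comparison

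The coefficients can be computed without enumerating reporting patterns. The standard identity $1/S=\int_0^\infty e^{-tS}dt$ [6] gives

$$
f-r_*=\sum_i\beta_i(r_i-r_*)\int_0^\infty s_ie^{-tS}dt,
$$

which also holds when $S=0$. By independence, $f_A=r_*\mathbf 1_{A=\emptyset}+\sum_ia_{i,A}(r_i-r_*)$, where

$$
a_{i,A}=(\alpha q)^{|A|/2}\alpha^{\mathbf 1_{i\notin A}}\int_0^\infty\beta_ie^{-t\beta_i}\prod_{j\in A\setminus\{i\}}(e^{-t\beta_j}-1)\prod_{j\notin A\cup\{i\}}(q+\alpha e^{-t\beta_j})\,dt. \tag{4.1}
$$

For uniform weights, substitute $z=\alpha(1-e^{-t/N})$ and use the identity $\mathbf P(K_N\ge k)=k\binom Nk\int_0^\alpha z^{k-1}(1-z)^{N-k}dz$. With $k=|A|$, this gives

$$
|a_{i,A}|=\Big(\frac q\alpha\Big)^{k/2}\binom Nk^{-1}\times
\begin{cases}\mathbf P(K_N\ge k)/k,& i\in A,\\ \mathbf P(K_N>k)/(N-k),& i\notin A.\end{cases} \tag{4.2}
$$

For uncorrelated sites with common mean $r_*$ and variance $\sigma^2$, it follows that

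$$
v_k=\sigma^2\Big(\frac q\alpha\Big)^k\binom Nk^{-1}\left\{\frac{\mathbf P(K_N\ge k)^2}{k}+\frac{\mathbf P(K_N>k)^2}{N-k}\right\}, \tag{4.3}
$$

where the first term is omitted at $k=0$ and the second at $k=N$.

Table 1 applies (4.3) to the benchmark used in [17] to exhibit divergence. At degree three the orthogonal approximation is within about 1% of the exact variance.

**Table 1.** Variance approximations for $N=10$, uniform weights and $\sigma=1$. The delta-method entry of degree $k$ is the shift-invariant truncation $(k-1,k)$. Its values for $k\ge6$ are taken from [17].

| $\alpha$ (exact variance) | Method | $k=1$ | $2$ | $3$ | $6$ | $11$ | $21$ | $41$ |
|---|---|---|---|---|---|---|---|---|
| 0.45 (0.2614) | $\nu_k$ | 0.2341 | 0.2533 | 0.2585 | 0.2613 | 0.2614 | 0.2614 | 0.2614 |
| | delta | 0.2222 | 0.1957 | 0.2414 | 0.2487 | 0.2640 | 0.4229 | 477.4 |
| 0.50 (0.2289) | $\nu_k$ | 0.2105 | 0.2238 | 0.2271 | 0.2288 | 0.2289 | 0.2289 | 0.2289 |
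| | delta | 0.2000 | 0.1800 | 0.2144 | 0.2209 | 0.2276 | 0.2290 | 0.2292 |

## 5. Discussion and conclusions

The threshold $\alpha=\frac12$ belongs to the Taylor series. The ratio itself is close in mean square to a polynomial of low degree, at every availability and for all weights. Concentrated weights slow the convergence only as far as the rate $\theta^k$, and arbitrary independent random weights only as far as $2^{-k}$.

The results have three limitations. First, the errors are measured against $\Lambda^2$, and no bound relative to $\mathrm{Var}(\widehat r)$ can tend to zero uniformly. The priority list $s_N\prod_{i<N}(1-s_i)$ has a very small variance, most of which lies at orders near $\alpha N$.

Second, the lower bounds concern approximation of the estimator. They do not restrict methods that compute only its variance, and the integral behind (4.1) is one such method. The expansion supplies in addition the division of the variance among orders of interaction, as needed in Remark 2.5.

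Third, the factor $8k$ in Theorem 2.2 leaves the polynomial prefactor undetermined when $k$ and $n$ grow together. We have identified the constant in the two limits of Theorem 2.1(ii) and Corollary 2.3(ii).

## Appendix A. A deletion identity used in the proofs

By shifting and scaling, we take $c=0$ and $\Lambda=1$ throughout. Given the reporting pattern, $f$ is a convex combination of field values, so $\|f_\emptyset\|_2\le\|f\|_2\le1$. The quantities $e_k$, and $v_j$ for $j\ge1$, are squared norms of orthogonal projections of $f$. They are therefore convex and continuous on $L^2$. We repeatedly use

$$
\alpha q=\theta(1-q^2),\qquad \sum_{j>k}\theta^j=q\theta^k. \tag{A.1}
$$

Let $f^{(i)}$ be the estimator for the network with site $i$ removed and the other weights rescaled. The empty network has estimator $r_*$ and effective size zero. Since $\sum_i\beta_is_ir_i=Sf$ and $(1-s_i)f^{(i)}=(1-s_i)f$, on every pattern

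$$
f=\sum_i\beta_iF_i,\qquad F_i=s_ir_i+(1-s_i)f^{(i)}. \tag{A.2}
$$

Put $g^{(i)}=f^{(i)}-r_i$, which does not depend on $s_i$. Then $F_i=r_i+(q-\sqrt{\alpha q}\,\chi_{\{i\}})g^{(i)}$. Hence, for nonempty $A$,

$$
f_A=q\sum_{i\notin A}\beta_i\,g^{(i)}_A-\sqrt{\alpha q}\sum_{i\in A}\beta_i\,g^{(i)}_{A\setminus\{i\}}. \tag{A.3}
$$

Write $V^{(i)}_j=\sum_{|B|=j}\mathbf E(g_B^{(i)})^2$. For $j\ge1$ this is the term $v_j$ of the reduced network, while $V_0^{(i)}\le4$.

Finally, *removing a site lowers the effective size by at most one*. This is clear for $N=1$. For $N\ge2$, the Cauchy–Schwarz inequality gives

$$
1=\{\beta_i+(1-\beta_i)\}^2\le W_2\left\{1+\frac{(1-\beta_i)^2}{W_2-\beta_i^2}\right\}, \tag{A.4}
$$

and the last fraction is the effective size of the reduced network.

## Appendix B. Why the uniform rate is $\theta$ (Theorem 2.1)

**The upper bounds.** We first show that $e_0\le c_\alpha$. Always $e_0\le\mathbf Ef^2\le1$. If $\alpha\ge\frac12$, then $\mathbf EF_i^2\le1$ and

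$$
\|\mathbf E[F_i\mid r]\|_2=\|\alpha r_i+qf^{(i)}_\emptyset\|_2\ge\alpha-q .
$$

By (A.2) and convexity, $e_0\le1-(\alpha-q)^2=4\alpha q$.

Apply Jensen's inequality, with weights $\beta_i$, to (A.3). For $k\ge1$, summing over $|A|>k$ and over $|A|=k$ gives, respectively,

$$
e_k\le\sum_i\beta_i\big(q^2e_k^{(i)}+\alpha q\,e_{k-1}^{(i)}\big),\qquad
v_k\le\sum_i\beta_i\big(q^2V_k^{(i)}+\alpha q\,V_{k-1}^{(i)}\big),
$$

where $e_k^{(i)}$ is the error for $f^{(i)}$. By (A.1), $q^2\theta^k+\alpha q\theta^{k-1}=\theta^k$. Induction on $N$, starting from the empty network, now gives $e_k\le c_\alpha\theta^k$ and $v_k\le4\theta^k$.

**The terms of a priority list.** Let $\ell_m$ be the value of the first reporting site among $m,\dots,N$, or $r_*$ if there is none, and let $\ell=\ell_1$. With weights $\beta_i$ proportional to $\varepsilon^i$, we have $f\to\ell$ in $L^2$ as $\varepsilon\to0$. Put

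$$
\mu_m=\mathbf E[\ell_m\mid r]=\alpha r_m+q\mu_{m+1},\qquad \mu_{N+1}=r_*,\qquad d_m=r_m-\mu_{m+1}.
$$

The list $\ell$ is the sum of $\ell_m\prod_{i<m}(1-s_i)$ and a term that does not involve $s_m$. So, if $|A|=j$ and $\max A=m$,

$$
\ell_A=(-1)^{j-1}(\alpha q)^{j/2}q^{m-j}d_m .
$$

There are $\binom{m-1}{j-1}$ such sets, and (A.1) gives

$$
v_j(\ell)=\theta^j\sum_{m\le N}p_{j,m}\,\mathbf Ed_m^2,\qquad
p_{j,m}=\binom{m-1}{j-1}(1-q^2)^jq^{2(m-j)}. \tag{B.1}
$$

For each $j$, the $p_{j,m}$ form a negative binomial distribution on $m\ge j$.

**The lower bound.** Define the *alternating list* by $r_m=(-1)^m\xi$ and $r_*=0$, where $\xi$ is a symmetric random sign. For fixed $m$ and $N\to\infty$, we have $\mu_m\to(-1)^m\xi\alpha/(1+q)$, so $d_m^2\to4/(1+q)^2$. By dominated convergence in (B.1),

$$
v_j(\ell)\longrightarrow\frac{4\theta^j}{(1+q)^2}. \tag{B.2}
$$

Fatou's lemma and (A.1) give (2.3).

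**The asymptotic constant.** By induction from (A.2), every $f$ is a convex combination of priority lists, taken over orderings of its sites. It therefore suffices to bound (B.1) for an arbitrary field.

We have $\mu_m-\mu_{m+1}=\alpha d_m$ and $r_m=\frac12(\mu_m+\mu_{m+1})+\frac12(1+q)d_m$. Square the second identity and drop the first square. With $x_m=\mathbf E\mu_m^2\in[0,1]$, this gives

$$
\frac{(1+q)^2}{4}\,\mathbf Ed_m^2\le1+\frac{1+q}{2\alpha}(x_{m+1}-x_m).
$$

The sequence $p_{j,m}\mathbf 1_{m\le N}$ is unimodal in $m$. Summation by parts therefore gives $\sum_{m\le N}p_{j,m}(x_{m+1}-x_m)\le\max_mp_{j,m}$. Thus, on every network,

$$
v_j\le\frac{4\theta^j}{(1+q)^2}\Big(1+\frac{1+q}{2\alpha}\max_mp_{j,m}\Big).
$$

The maximum tends to zero as $j\to\infty$, by the central limit theorem for sums of geometric variables. Summing over $j>k$ completes the proof. $\square$

## Appendix C. Why the effective number of sites controls every order (Theorem 2.2)

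Jensen's inequality treats the two sums in (A.3) alike, which is wasteful when the weights are small. We use a weighted Cauchy–Schwarz inequality instead, and show that the resulting recursion preserves both $X$ and $Y$.

**The induction.** Put $U_{k,n}=X_{k,n}+Y_{k,n}$. We prove by induction on $n\ge0$ that $v_k\le4U_{k,n}^2$ for all $k\ge1$ and all networks of effective size at least $n$. For $n=0$ this is Theorem 2.1(i), since $U_{k,0}^2=\theta^k$.

Let $n,k\ge1$. By (A.4) and the induction hypothesis, $V_j^{(i)}\le4U_{j,n-1}^2$ for $j\ge1$. This also holds for $j=0$, because $U_{0,n-1}=1$.

Fix $\gamma\ge0$ and a set $A$ of size $k$. Apply the Cauchy–Schwarz inequality to (A.3), with weights $\beta_i$ for $i\notin A$ and $\beta_i+\gamma$ for $i\in A$:

$$
f_A^2\le(1+k\gamma)\Big\{q^2\sum_{i\notin A}\beta_i\big(g_A^{(i)}\big)^2+\alpha q\sum_{i\in A}\frac{\beta_i^2}{\beta_i+\gamma}\big(g^{(i)}_{A\setminus\{i\}}\big)^2\Big\}.
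$$

Since $z\mapsto z/(z+\gamma)$ is concave and nondecreasing,

$$
\sum_i\beta_i\,\frac{\beta_i}{\beta_i+\gamma}\le\frac{W_2}{W_2+\gamma}\le\frac1{1+n\gamma}.
$$

Set $a=\sqrt{\alpha q}\,U_{k-1,n-1}$ and $b=qU_{k,n-1}$, which are both positive. Taking expectations and summing over $A$,

$$
\frac{v_k}4\le(1+k\gamma)\Big(\frac{a^2}{1+n\gamma}+b^2\Big). \tag{C.1}
$$

**The choice of $\gamma$.** Let $\kappa=\min(1,k/n)$, and define

$$
M(x,y)=\max_{0\le t\le\kappa}\Big\{\sqrt{\alpha q\,t}\;x+q\sqrt{1-t}\;y\Big\}.
$$

If $t_0:=a^2/(a^2+b^2)\le\kappa$, take $\gamma=0$. The right side of (C.1) is then $(a\sqrt{t_0}+b\sqrt{1-t_0})^2$.

Otherwise $\kappa=k/n<1$, and we may take $1+n\gamma=(a/b)\sqrt{(1-\kappa)/\kappa}$, which exceeds one. The right side of (C.1) is then $(a\sqrt\kappa+b\sqrt{1-\kappa})^2$.

In both cases $\frac12\sqrt{v_k}\le M(U_{k-1,n-1},U_{k,n-1})$. A maximum of linear functions is subadditive, so

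$$
\tfrac12\sqrt{v_k}\le M(X_{k-1,n-1},X_{k,n-1})+M(Y_{k-1,n-1},Y_{k,n-1}). \tag{C.2}
$$

**The term in $Y$.** By the Cauchy–Schwarz inequality and (A.1), the square of the second term is at most

$$
\alpha qY_{k-1,n-1}^2+q^2Y_{k,n-1}^2
=\theta^k\big\{(1-q^2)\mathbf P(K'_{n-1}<k-1)+q^2\mathbf P(K'_{n-1}<k)\big\}=Y_{k,n}^2 .
$$

**The term in $X$.** We show that the first term of (C.2) equals $X_{k,n}$. For $k>n$ both are zero, and for $k=n$ both are $(\alpha q)^{n/2}$.

For $k<n$, let $G_j=\mathbf P(K_{n-1}\ge j)$. Since $\binom{n-1}{k-1}=\kappa\binom nk$ and $\binom{n-1}k=(1-\kappa)\binom nk$, the first term is

$$
\Big(\frac q\alpha\Big)^{k/2}\binom nk^{-1/2}\max_{0\le t\le\kappa}\left\{\alpha G_{k-1}\sqrt{\frac t\kappa}+qG_k\sqrt{\frac{1-t}{1-\kappa}}\right\}.
$$

The expression in braces is concave in $t$. Its derivative at $\kappa$ has the sign of $\alpha(n-k)G_{k-1}-qkG_k$. For $k\le j\le n$,

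$$
qk\,\mathbf P(K_{n-1}=j)\le qj\,\mathbf P(K_{n-1}=j)=\alpha(n-j)\mathbf P(K_{n-1}=j-1)\le\alpha(n-k)\mathbf P(K_{n-1}=j-1).
$$

Summing over $j$ shows that the derivative is nonnegative. The maximum is therefore attained at $t=\kappa$, where it equals $\alpha G_{k-1}+qG_k=\mathbf P(K_n\ge k)$. This gives $X_{k,n}$ and proves (2.5).

**The lower bound.** Take weights proportional to $(1,\dots,1,\varepsilon,\varepsilon^2,\dots,\varepsilon^L)$, with $n$ ones. Then $W_2\le\max_i\beta_i\le1/n$. Give the first $n$ sites independent symmetric signs. Give the other $L$ sites the values of an independent alternating list $\ell$, and put $r_*=0$. As $\varepsilon\to0$, $f$ converges in $L^2$ to

$$
\frac{\sum_{i\le n}s_ir_i}{\max(1,\sum_{i\le n}s_i)}+\ell\prod_{i\le n}(1-s_i).
$$

Consider first the sets $A$ of size $k$ contained in the first $n$ sites. The signs are orthonormal, so $\mathbf Ef_A^2\ge\sum_{i\in A}a_{i,A}^2$, with $a_{i,A}$ given by (4.2) for $N=n$. These sets contribute at least $X_{k,n}^2/k$ to $v_k$.

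For sets that meet the list, only the second summand contributes. Their total is

$$
\sum_{j<k}\binom nj(\alpha q)^jq^{2(n-j)}\,v_{k-j}(\ell).
$$

By (B.2) and (A.1), this tends to $4(1+q)^{-2}Y_{k,n}^2\ge Y_{k,n}^2$ as $L\to\infty$.

For each $L$, choose $\varepsilon$ so that $f$ is within $1/L$ of its limit in $L^2$. This gives the required sequence. Equation (2.6) follows from Fatou's lemma and $(X+Y)^2\le2(X^2+Y^2)$. $\square$

## Appendix D. How the error behaves at fixed and at growing order (Corollaries 2.3 and 2.4)

By (2.4) and (A.1),

$$
X_{j,n}^2=q^n\,\frac{\mathbf P(K_n\ge j)^2}{\mathbf P(K_n=j)}\quad(j\le n),\qquad
Y_{j,n}^2\le\mathbf E\,\theta^{K_n'}=q^n. \tag{D.1}
$$

**The bound at fixed order.** Take $n=\lfloor1/W_2\rfloor$, so that $q/(\alpha n)\le2\rho^2$. For $1\le j\le n$, both quantities in (D.1) are at most

$$
\frac{q^n}{\mathbf P(K_n=j)}=\Big(\frac q\alpha\Big)^j\binom nj^{-1}\le\Big(\frac{jq}{\alpha n}\Big)^j .
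$$

Theorem 2.2 then gives $v_j\le16(2j\rho^2)^j$. For $j>n$ the same bound follows from $v_j\le4\theta^j$, because $\theta<q/\alpha<2j\rho^2$. We also have $v_j\le4\cdot2^{-j}$. Hence, for $j\ge m:=k+1$,

$$
v_j\le16\min\big(2j\rho^2,\tfrac12\big)^j\le16\,(4j\rho^2)^m\,2^{-j}.
$$

Summing proves Corollary 2.3(i), with $C_k=16\sum_{j\ge1}(4j)^{k+1}2^{-j}$.

**The sharp constant.** At fixed $\alpha$, we have $X_{m,n}^2\sim m!\{q/(\alpha n)\}^m$, while $Y_{m,n}^2\le q^n$. Part (i) gives $e_m=\mathcal O(n^{-m-1})$, uniformly over networks with $1/W_2\ge n$. Since $e_k=v_m+e_m$, the upper bound in part (ii) follows from (2.5).

For the lower bound, fix $\delta\in(0,1)$ and let $h=\lfloor\delta^2n\rfloor+1$. Give $h$ sites the weight $\delta/h$ and the value $1$. Divide the remaining weight equally among $L$ sites of value $-1$, and put $r_*=0$. Then $W_2\le1/n$ for large $L$. As $L\to\infty$, the law of large numbers shows that $f$ converges in $L^2$ to $F(K_h/h)$. Here $K_h$ counts the reporting sites among the first $h$, and

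$$
F(x)=1-\frac{2(1-\delta)\alpha}{\delta x+(1-\delta)\alpha},\qquad |F^{(m)}(\alpha)|=2(1-\delta)\,m!\,(\delta/\alpha)^m .
$$

For a set of $m$ of the first $h$ sites, the coefficient of this limit is $(\alpha q)^{m/2}\,\mathbf E\Delta^mF(K_{h-m}/h)$, where $\Delta$ is the forward difference of step $1/h$. Since $F$ is smooth on $[0,1]$, the expectation is asymptotic to $h^{-m}F^{(m)}(\alpha)$ as $h\to\infty$. There are $\binom hm$ such sets, so

$$
\mathcal E_k(n)\ge(1+o(1))\,4(1-\delta)^2\,m!\,\Big(\frac{q\delta^2}{\alpha h}\Big)^m .
$$

Let $n\to\infty$ and then $\delta\to0$ to complete the proof of Corollary 2.3.

**Growing order.** We use the standard estimates for a $\mathrm{Binomial}(n,p)$ variable at an integer $xn$. Its point probability, and its tail from $xn$ away from the mean, both lie between $(n+1)^{-1}e^{-nD(x\|p)}$ and $e^{-nD(x\|p)}$. Its tail from $xn$ towards the mean is at least $\frac12$.

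Put $x=j/n$. The following rates hold uniformly for $1\le j\le n$, up to $o(1)$.

- By (D.1), $-n^{-1}\log X_{j,n}^2$ is $\log(1/q)-D(x\|\alpha)$ for $x\le\alpha$, and $\log(1/q)+D(x\|\alpha)$ for $x\ge\alpha$.
- By (2.4), $-n^{-1}\log Y_{j,n}^2$ is $x\log(1/\theta)+D(x\|1-q^2)$ for $x\le1-q^2$, and $x\log(1/\theta)$ otherwise.

Direct calculation gives

$$
x\log(1/\theta)+D(x\|1-q^2)=\log(1/q)+D(x\|\alpha),\qquad 1-q^2=\alpha(2-\alpha).
$$

The smaller of the two rates is therefore $I(x)$, so $B_{j,n}=\exp\{-nI(j/n)+o(n)\}$ uniformly in $j\le n$. For $j>n$ we have exactly $B_{j,n}=\theta^j=e^{-nI(j/n)}$.

The function $I$ is continuous and increasing. The upper sum in (2.6) consists of at most $n$ terms and a geometric tail, so it is at most $\exp\{-nI(k/n)+o(n)\}$. The first term of the lower sum has this same rate. $\square$

## Appendix E. Why self-normalized averages have rate one half (Theorem 3.1)

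We represent the average through the earliest point of a Poisson process, whose orthogonal expansion can be computed exactly. Again $\Lambda=1$, and the case $k=0$ follows from $\mathbf Ef^2\le1$.

**Two tools.** First, suppose that the pairs $(Z_i,Z_i')$ are independent and that $g$ is a square-integrable function of $Z'$. Conditional expectation given $Z$ is a contraction that maps $\mathcal P_k(Z')$ into $\mathcal P_k(Z)$. Hence

$$
e_k\big(\mathbf E[g\mid Z];Z\big)\le e_k(g;Z'). \tag{E.1}
$$

Second, we use the chaos expansion in the form of [12, Theorems 1.1 and 1.3]. Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\lambda$, and let $g(\eta)$ be square integrable. Put $D_xg(\eta)=g(\eta+\delta_x)-g(\eta)$ and $h_j(x_1,\dots,x_j)=\mathbf E\,D_{x_1}\cdots D_{x_j}g$. Then

$$
g=\mathbf Eg+\sum_{j\ge1}\frac{I_j(h_j)}{j!},
$$

where $I_j$ is the multiple Wiener–Itô integral. The terms are orthogonal, with variances $\|h_j\|^2_{L^2(\lambda^j)}/j!$. For nonatomic $\lambda$, Itô's construction [11] expresses $I_j(h_j)$ as an $L^2$ limit of linear combinations of products $\prod_{l=1}^j\{\eta(C_l)-\lambda(C_l)\}$, with disjoint sets $C_l$ of finite measure.

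**Reduction to a Poisson process.** Let $T_i=E_i/w_i\in(0,\infty]$, where the $E_i$ are independent standard exponential variables, independent of $Z$. Put $Z_i'=(T_i,y_i\mathbf 1_{T_i<\infty})$ and $T=\min_iT_i$. Let $g$ be the value $y_i$ belonging to the smallest $T_i$, or $y_*$ if $T=\infty$.

Given $Z$, an index is selected with probability proportional to its weight, so $\mathbf E[g\mid Z]=f$. Moreover $\mathbf E[y_i^2\mid T_1,\dots,T_N]\le1$, and therefore

$$
\mathbf E[g^2\mid T>t]\le1\qquad(0\le t<\infty). \tag{E.2}
$$

The function $\phi_i(t)=\mathbf P(T_i>t)=\mathbf Ee^{-tw_i}$ is positive and continuous. Let $\eta_1,\dots,\eta_N$ be independent Poisson processes on $(0,\infty)\times\mathbb R$, with intensities

$$
\lambda_i(dt,dy)=\mathbf P(T_i\in dt,\,y_i\in dy)/\phi_i(t).
$$

Since $\lambda_i((0,t]\times\mathbb R)=-\log\phi_i(t)$, the earliest point of $\eta_i$ has the law of $Z_i'$. Here an empty process corresponds to $(\infty,0)$.

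We may thus realize $g$ as the mark of the earliest point of $\eta=\sum_i\eta_i$, whose intensity is $\lambda=\sum_i\lambda_i$. Two applications of (E.1) give

$$
e_k(f;Z)\le e_k(g;Z')\le e_k(g;\eta_1,\dots,\eta_N).
$$

Substituting $\eta=\sum_i\eta_i$ in the products above shows that $I_j(h_j)\in\mathcal P_j(\eta_1,\dots,\eta_N)$. Consequently,

$$
e_k(f;Z)\le\sum_{j>k}\frac{\|h_j\|^2}{j!}. \tag{E.3}
$$

**The terms of the expansion.** Let $u(t)=\lambda((0,t]\times\mathbb R)$, which is continuous, and let $\mu(t)=\mathbf E[g\mid T>t]$. Consider $j$ points with distinct times, the latest being $x=(t,y)$. Almost surely $D_xg=\mathbf 1_{T>t}(y-g)$. This vanishes when an earlier point is added, so each further difference only changes its sign. Hence

$$
h_j=(-1)^{j-1}e^{-u(t)}\{y-\mu(t)\}.
$$

Define the measure $\pi(dt)=e^{-u(t)}\int_{\mathbb R}\{y-\mu(t)\}^2\lambda(dt,dy)$. Integrating over the $j-1$ earlier points gives

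$$
\frac{\|h_j\|^2}{j!}=\int e^{-u(t)}\frac{u(t)^{j-1}}{(j-1)!}\,\pi(dt). \tag{E.4}
$$

Summing over $j\ge1$ shows that the total mass of $\pi$ is $\mathrm{Var}(g)$.

Apply this last identity to the restriction of $\eta$ to times after $t_0$, which has the law of $\eta$ given $T>t_0$. The restriction replaces $u$ by $u-u(t_0)$ and leaves $\mu$ unchanged. With (E.2), we obtain

$$
\pi\big((t_0,\infty)\big)=e^{-u(t_0)}\,\mathrm{Var}(g\mid T>t_0)\le e^{-u(t_0)} .
$$

By continuity of $u$, it follows that $\pi\{t:u(t)>a\}\le e^{-a}$ for every $a\ge0$.

For $k\ge1$ we have $e^{-u}\sum_{j\ge k}u^j/j!=\int_0^ue^{-a}a^{k-1}\,da/(k-1)!$. Equations (E.3) and (E.4), with Tonelli's theorem, now give

$$
e_k(f;Z)\le\int_0^\infty\frac{e^{-a}a^{k-1}}{(k-1)!}\,\pi\{u>a\}\,da\le\int_0^\infty\frac{e^{-2a}a^{k-1}}{(k-1)!}\,da=2^{-k}.
$$

**Sharpness.** Let the $\tau_i$ be uniform on $[0,1]$ and the $y_i$ be symmetric signs, all independent, and put $w_i=\varepsilon^{\tau_i}$ with $0<\varepsilon<1$. The spaces $\mathcal P_k(Z)$ do not depend on $\varepsilon$. As $\varepsilon\to0$, $f$ converges in $L^2$ to the sign $g$ belonging to the smallest $\tau_i$.

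Let $v_j$ be the variance of the Hoeffding component of $g$ of order $j$, so that $\sum_{j\ge1}v_j=1$. Form $g'$ by keeping each pair with probability $z$ and resampling it otherwise. The Hoeffding decomposition gives $\mathbf E[gg']=\sum_jv_jz^j$. The product $gg'$ has conditional mean one if the same kept index is smallest in both samples, and zero otherwise. Thus, for $0\le z\le1$,

$$
\sum_jv_jz^j=Nz\int_0^1\big\{z(1-t)+(1-z)(1-t)^2\big\}^{N-1}dt\longrightarrow\frac z{2-z}
$$

as $N\to\infty$. By the continuity theorem for generating functions, $v_j\to2^{-j}$. Hence $e_k(g;Z)=1-\sum_{j=1}^kv_j\to2^{-k}$. $\square$
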